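# On the Joint Typicality of Shifted Sequences of Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated sequences are often observed with unequal delays. In this paper, $k$ jointly i.i.d. sequences over finite alphabets are shifted cyclically, and the probability that they remain jointly typical is studied. Its exact exponent is derived whenever the integer relations among the delays stabilize as the blocklength grows. For *generic* delays, where no relation persists, the exponent is the Legendre transform of the free energy of a $(k-1)$-dimensional lattice model. It is shown to be at least $\frac{1}{k-1}$ times the total correlation, and this constant is optimal. For $k=3$ it can exceed the total correlation, so a shift can make joint typicality less likely than independence does. For three identically noisy copies of a uniform bit, the generic exponent is evaluated explicitly. It is analytic in the pairwise correlation $\rho\in(0,1)$ except for a phase transition at $\rho=(1+2\sqrt7)/9$. Finally, a fixed triple with rational probabilities is constructed whose generic exponent is not a computable number.

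## I. Introduction

Many achievability proofs rest on the joint typicality lemma [3]. If $k$ sequences are drawn independently from the marginals of a distribution $P$, they are jointly typical for $P$ with probability about $e^{-nC(P)}$, where $C(P)=D(P\|P_1\times\cdots\times P_k)$ is the total correlation. A receiver that tries to synchronize $k$ streams faces a different event. Under a wrong guess of the delays, the symbols it compares at any one time are independent, but the streams themselves are not.

Shirani, Garg and Erkip [1], motivated by graph matching and asynchronous communication, bounded the probability that permuted sequences are jointly typical. For cyclic shifts by distinct delays, their Theorem 2 gives the exponent $C(P)/(k(k-1)b_k)$, where $b_k$ is the $k$th Bell number. For triples this is $C(P)/30$. In [2] they obtained $\frac12 I(X_1;X_2)$ for every derangement of a pair. Since each source vector enters only $k$ of the compared vectors, Finner's inequality [4] gives $C(P)/k$. These bounds are one-sided, and they do not distinguish between different sets of distinct delays.

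We ask what replaces the joint typicality lemma when the sequences are shifted rather than independent. The answer depends on the arithmetic of the delays. We determine the exponent in terms of their limiting integer relations (Theorem 1), and then study the generic case, in which there are none. For pairs the classical exponent survives. For larger collections we find the optimal constant $1/(k-1)$, and we show that for triples the exponent can lie on either side of $C(P)$ (Theorem 2). For binary symmetric triples we obtain an explicit formula with a phase transition (Theorem 3). For general triples, the exponent can encode the entropy of any two-dimensional shift of finite type (Theorem 4).

The starting point is that shifts unfold the time axis into a lattice. Winding a lattice onto a line goes back to Kramers and Wannier [7]. The closest use of such an unfolding in large deviations is by Carinci, Chazottes, Giardinà and Redig [5], and by Kifer and Varadhan [6], who study sums of functions of $(X_i,X_{2i},\dots,X_{ki})$. The former relate some of these sums to the planar Ising model and raise the possibility of phase transitions. Those sums split into independent pieces of bounded average size, whereas generic shifts produce an infinite lattice. Once the lattice is identified, Theorem 1 follows by standard methods. Theorems 3 and 4 use Houtappel's solution of the honeycomb Ising model [8] and a theorem of Hochman and Meyerovitch [9], respectively.

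Section II gives the definitions, and Section III treats arbitrary collections. Sections IV and V treat binary and general triples. Section VI concludes, and the proofs are in the appendices.

*Notation:* Logarithms are natural. The vector $(X_1,\dots,X_k)$, $k\ge2$, has distribution $P$ on a finite set $\mathcal X=\prod_j\mathcal X_j$. For $\lambda:\mathcal X\to\mathbb R$ we write $\langle P,\lambda\rangle=\sum_xP(x)\lambda(x)$. The standard basis vectors are $e_1,e_2,\dots$, and $h(Q)$ is the entropy per site of a stationary random field with law $Q$.

## II. Preliminaries

**Definition 1 (Shifted Sequences).** Let $\mathbf X_i=(X_{1,i},\dots,X_{k,i})$, $i\in\mathbb Z_n$, be i.i.d. with distribution $P$. Given delays $d_1,\dots,d_k\in\mathbb Z_n$, which may depend on $n$, put
$$\mathbf Z_i=(X_{1,i+d_1},\dots,X_{k,i+d_k}).$$
Let $T_n$ be the type of $(\mathbf Z_i)_{i\in\mathbb Z_n}$. A common shift does not change $T_n$, so we take $d_1=0$.

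**Definition 2 (Typicality Exponent).** As in [1], the probability of joint typicality is $p_n(\epsilon)=\Pr(\|T_n-P\|_\infty\le\epsilon)$. The typicality exponent is $E$ if
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}-\tfrac1n\log p_n(\epsilon)=\lim_{\epsilon\to0}\limsup_{n\to\infty}-\tfrac1n\log p_n(\epsilon)=E.$$
Here and below, $n$ may be restricted to any infinite set of integers.

**Definition 3 (Relation Lattice).** The relation lattice of the delays is
$$\Lambda_n=\{v\in\mathbb Z^{k-1}: v_1d_2+\dots+v_{k-1}d_k\equiv0 \pmod n\}.$$
The delays *converge* to a subgroup $\Lambda\subseteq\mathbb Z^{k-1}$ if each $v\in\Lambda$ is eventually in $\Lambda_n$ and each $v\notin\Lambda$ is eventually outside it. They are *generic* if they converge to $\{0\}$.

By a diagonal argument, every sequence of delays has a convergent subsequence. Genericity is unaffected by relabeling the $k$ sequences.

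**Example 1.** The delays $(0,1,2)$ converge to $\mathbb Z(2,-1)$. The delays $(0,n/3,2n/3)$ converge to a subgroup of index three. The delays $(0,a_n,a_n^2)$ are generic if $a_n\to\infty$ and $a_n^2=o(n)$. In the terminology of [1], all three are 3-fold derangements.

**Remark 1.** For uniformly random delays, a fixed $v\ne0$ is a relation with probability at most $\|v\|_\infty/n$. Hence all but a vanishing fraction of delay vectors have no nonzero relation with $\|v\|_\infty\le\log n$. Any sequence of such vectors is generic.

**Definition 4 (Shift Graph).** The bipartite graph $G_n$ has a *source* vertex and an *output* vertex for each $i\in\mathbb Z_n$. An edge of color $j$ joins output $i$ to source $i+d_j$ and carries the symbol $X_{j,i+d_j}$. Read in order of color, the edges at source $i$ carry $\mathbf X_i$, and those at output $i$ carry $\mathbf Z_i$.

The same objects can be built on $\Gamma=\mathbb Z^{k-1}/\Lambda$. Let $g_1=0$, and let $g_j$ be the image of $e_{j-1}$ for $j\ge2$. For a field $(\mathbf X_g)_{g\in\Gamma}$, put $\mathbf Z_g=(X_{j,g+g_j})_{j\le k}$.

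**Example 2.** For $k=3$ and $\Lambda=\{0\}$, the shift graph on $\Gamma=\mathbb Z^2$ is the honeycomb lattice. The edges around each hexagon have colors $1,2,3,1,2,3$.

Write $\Gamma\cong\mathbb Z^r\times F$ with $F$ finite, and define
$$B_L=\{0,\dots,L-1\}^r\times F,\qquad B_L^\circ=\{g: g+g_j\in B_L\text{ for all }j\},\qquad \eta_L=1-\frac{|B_L^\circ|}{|B_L|}.$$
Then $\eta_L\to0$ as $L\to\infty$.

**Definition 5 (Free Energy).** For a field that is i.i.d. with distribution $P$, let
$$\Phi_L(\lambda)=\frac1{|B_L|}\log\mathbb E\exp\sum_{g\in B_L^\circ}\lambda(\mathbf Z_g),\qquad \Phi(\lambda)=\lim_{L\to\infty}\Phi_L(\lambda).$$

## III. Shifts of Collections of Correlated Sequences

For pairs, the probability of joint typicality depends only on the cycle type of the permutation [1, Proposition 1]. For shifts of a collection, the relation lattice plays the corresponding role.

**Theorem 1.** Suppose that the delays converge to $\Lambda$. Then the limit $\Phi$ exists, and the typicality exponent is
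$$E_\Lambda(P)=\sup_\lambda\{\langle P,\lambda\rangle-\Phi(\lambda)\}\le H(P).\tag{1}$$
For generic delays, the exponent $E(P):=E_{\{0\}}(P)$ also satisfies
$$E(P)=\min_Q c(Q),\qquad c(Q):=-h(Q)-\mathbb E_Q\log P(\mathbf X_0).\tag{2}$$
The minimum is over stationary laws $Q$ on $(\operatorname{supp}P)^{\mathbb Z^{k-1}}$ under which $\mathbf Z_0$ has distribution $P$.

*Proof.* Appendix A.

Next we compare the generic exponent with that of independent sequences.

**Theorem 2.** The generic exponent has the following properties.

i) For every $P$,
$$E(P)\ge\max_jI\big(X_j;(X_l)_{l\ne j}\big)\ge\frac{C(P)}{k-1}.$$
Equality holds throughout if $X_1=\dots=X_k$.

ii) If $k=2$, then $E(P)=I(X_1;X_2)$. If $k=3$ and $P$ is invariant under exchanging some two of its coordinates, then $E(P)\le C(P)$.

iii) Let $\mathcal X_j=\{-1,1\}^2$ for $j=1,2,3$, let $J$ be the rotation of the plane by a right angle, and let
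$$P(x)=4^{-3}\big(1+\theta(x_1^{\mathsf T}x_2+x_2^{\mathsf T}x_3+x_3^{\mathsf T}Jx_1)\big).$$
Then $E(P)\ge C(P)+2\theta^6-O(\theta^8)$ as $\theta\to0$. In particular, $E(P)>C(P)$ for small $\theta>0$.

*Proof.* Appendix B.

**Remark 2.** Genericity cannot be dropped from part i). For three copies of one uniform bit, $C(P)=2\log2$ and $E(P)=\log 2$. Under the delays $(0,n/3,2n/3)$, the indices split into $n/3$ groups of three, and the bits must agree within almost every group. The exponent is then $\frac23\log2=C(P)/3$.

## IV. Shifts of Binary Symmetric Triples

Pass a uniform bit through three independent binary symmetric channels, each with crossover probability $(1-\sqrt\rho)/2$, where $0<\rho<1$. The three outputs have distribution
$$P_\rho(x)=\tfrac18\big(1+\rho\, s(x)\big),\qquad s(x)=x_1x_2+x_2x_3+x_3x_1,\qquad x\in\{-1,1\}^3.$$
Let $w(a,b)=3-\cos a-\cos b-\cos(a+b)$, and for $0\le t<1$ define
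$$\phi(t)=\frac1{8\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\log\big[(1-3t)^2+2t(1-t)\,w(a,b)\big]\,da\,db.\tag{3}$$

**Theorem 3.** The generic exponent $E(\rho):=E(P_\rho)$ is
$$E(\rho)=\max_{0\le\tau<1}\Big\{\frac{1+3\rho}4\log(1+3\tau)+\frac{3(1-\rho)}4\log(1-\tau)-\phi(\rho\tau)\Big\}.\tag{4}$$
It is twice continuously differentiable on $(0,1)$, and real-analytic except at
$$\rho_c=\frac{1+2\sqrt7}{9}.$$
There is a constant $\kappa>0$ such that, as $\rho\to\rho_c$,
$$E''(\rho)-E''(\rho_c)=\frac{\kappa+o(1)}{\log(1/|\rho-\rho_c|)}.\tag{5}$$
In particular, $E$ has no third derivative at $\rho_c$.

*Proof.* Appendix C.

Without the term $\phi(\rho\tau)$, the maximum in (4) would be attained at $\tau=\rho$ and would equal $C(P_\rho)$. That term accounts for the cycles of the shift graph. It is the free energy of an Ising model, and the maximizing $\tau$ places this model at its critical point exactly when $\rho=\rho_c$. The reciprocal logarithm in (5) is an instance of the weakening of a singularity by a constraint described by Fisher [15].

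**Remark 3.** The critical crossover probability is about $0.082$. There, $E\approx0.486$ and $C\approx0.604$ nats. The bounds $C/30$ and $C/3$ give $0.020$ and $0.201$.

## V. Shifts of Triples over General Alphabets

It is natural to ask whether every triple has a formula like (4). To answer this, we embed planar constrained systems in memoryless sources.

**Definition 6 (Shift of Finite Type).** Let $\mathcal A$ be a finite set, let $\mathcal R\subseteq\mathcal A^3$, and let $\Delta=\{0,e_1,e_2\}$. The associated shift of finite type (SFT) is
$$\Sigma=\{\omega\in\mathcal A^{\mathbb Z^2}:(\omega_x,\omega_{x+e_1},\omega_{x+e_2})\in\mathcal R\text{ for all }x\}.$$
We assume it is nonempty. Its entropy $h(\Sigma)$ is the maximum of $h(\mu)$ over stationary laws $\mu$ on $\Sigma$, and a maximizer is a *measure of maximal entropy*.

Any planar system defined by finitely many forbidden patterns takes this form after recoding by blocks. Given $\Sigma$ and a measure of maximal entropy $\mu$, let $\mathcal Y=\mathbb Z_3^2\times\mathcal A$ and $q=|\mathcal Y|$. Let $U$ be the law of $(y,y,y)$ with $y$ uniform on $\mathcal Y$. Let $V$ be the law of
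$$\big((p,\omega_0),\,(p+e_1,\omega_{e_1}),\,(p+e_2,\omega_{e_2})\big),$$
where $p$ is uniform on $\mathbb Z_3^2$ and $\omega\sim\mu$ is independent of $p$.

**Lemma 1.** If $\delta=1/(1+q^{13})$ and $P=(1-\delta)U+\delta V$, then
$$E(P)=\log\frac q{1-\delta}-\delta\,h(\Sigma).$$

*Proof.* Appendix D.

The probabilities in Lemma 1 involve the marginal of $\mu$ on $\Delta$, which may be as hard to compute as $h(\Sigma)$. The next lemma removes this dependence by secret sharing.

**Lemma 2.** For every SFT $\Sigma$ there are an SFT $\Sigma'$ and a positive integer $\beta$ with $h(\Sigma')=h(\Sigma)+\log\beta$, such that $\Sigma'$ has a measure of maximal entropy whose marginal on $\Delta$ is rational.

*Proof.* Appendix E.

**Theorem 4.** For every SFT $\Sigma$ there are a distribution $P$ on three finite alphabets with rational probabilities, and positive rationals $\alpha,\beta,\delta$, such that the generic exponent is
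$$E(P)=\log\alpha-\delta\big(h(\Sigma)+\log\beta\big).$$
Consequently, for some such $P$, the number $E(P)$ is not computable.

*Proof.* Apply Lemma 1 to the SFT and measure given by Lemma 2. By [9], the entropies of SFTs on $\mathbb Z^2$ are exactly the nonnegative numbers that are infima of computable sequences of rationals. Some of these numbers are not computable. Since $\log\alpha$ and $\log\beta$ are computable, $E(P)$ is computable only if $h(\Sigma)$ is. ∎

## VI. Conclusion

We have found the typicality exponent of cyclically shifted sequences in terms of the limiting relations among their delays. Under generic delays a pair has the exponent of an independent pair, while a triple is governed by a planar lattice model. This leads to a phase transition for binary symmetric triples and to a non-computable exponent for a fixed rational source. We have not determined how far $E(P)$ can exceed $C(P)$, or whether the binary phase transition persists for $k\ge4$.

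## Appendix A: Proof of Theorem 1

*Tiling.* Since $\Lambda$ is finitely generated, $\Lambda\subseteq\Lambda_n$ for large $n$. So $g_j\mapsto d_j$ defines a homomorphism $\psi_n:\Gamma\to\mathbb Z_n$. Its kernel $K_n$ eventually avoids each nonzero element of $\Gamma$. Fix $L$. We claim that $\mathbb Z_n$ contains $N$ disjoint translates of $\psi_n(B_L)$, each of size $|B_L|$, with $N|B_L|/n\to1$.

If $r=0$, then $\psi_n$ is eventually injective, and the cosets of its image suffice. Otherwise, $K_n$ eventually projects injectively onto a lattice in $\mathbb Z^r$ whose shortest nonzero vector has length $2R_n\to\infty$. The Voronoi cell $\Omega$ of this lattice is convex and contains the ball of radius $R_n$ about the origin. The map $\psi_n$ is injective on $(\operatorname{int}\Omega\cap\mathbb Z^r)\times F$, and $|\psi_n(\Gamma)|=|F|\operatorname{vol}\Omega$.

By convexity, every cube $Lz+[0,L)^r$, $z\in\mathbb Z^r$, that meets $(1-2L\sqrt r/R_n)\Omega$ lies in $\operatorname{int}\Omega$. There are at least $(1-o(1))\operatorname{vol}\Omega/L^r$ such cubes. They give disjoint translates of $\psi_n(B_L)$ that cover all but a vanishing fraction of $\psi_n(\Gamma)$. Repeating this in every coset proves the claim.

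*Free energy.* For the $m$th translate, $i_m+\psi_n(B_L)$, define
$$Y_m(x)=\frac1{|B_L|}\sum_{g\in B_L^\circ}\mathbb 1\{\mathbf Z_{i_m+\psi_n(g)}=x\},\qquad \bar Y=\frac1N\sum_mY_m.$$
Each $Y_m$ depends only on the source vectors in its own translate, so the $Y_m$ are i.i.d. The vector $T_n-\frac{N|B_L|}n\bar Y$ is nonnegative and has total mass $\eta_L+o(1)$. Therefore
$$\|T_n-\bar Y\|_1\le\eta_L+o(1),\qquad \Big|\tfrac1n\log\mathbb Ee^{n\langle T_n,\lambda\rangle}-\Phi_L(\lambda)\Big|\le\eta_L\|\lambda\|_\infty+o(1).\tag{6}$$
This holds for every $L$. It follows that $\Phi$ exists and that
$$\Phi(\lambda)=\lim_n\tfrac1n\log\mathbb E\exp\sum_{i\in\mathbb Z_n}\lambda(\mathbf Z_i),\qquad|\Phi(\lambda)-\Phi_L(\lambda)|\le\eta_L\|\lambda\|_\infty.\tag{7}$$
The event that all source vectors equal $x$ gives $\Phi(\lambda)\ge\lambda(x)+\log P(x)$. Averaging over $x\sim P$ gives $E_\Lambda(P)\le H(P)$.

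*Upper bound on the probability.* By Markov's inequality and (7),
$$\liminf_n-\tfrac1n\log p_n(\epsilon)\ge\langle P,\lambda\rangle-\epsilon\|\lambda\|_1-\Phi(\lambda).$$
Let $\epsilon\to0$, and then take the supremum over $\lambda$.

*Lower bound on the probability.* Choose $L$ with $\eta_L<\epsilon/4$, and let $\Phi_L^*$ be the Legendre transform of $\Phi_L$. The minimax theorem [16] and (7) give
$$\min_{\|y-P\|_1\le\eta_L}\Phi_L^*(y)=\sup_\lambda\{\langle P,\lambda\rangle-\eta_L\|\lambda\|_\infty-\Phi_L(\lambda)\}\le E_\Lambda(P).$$
By Cramér's theorem [12], $\bar Y$ satisfies a large deviation principle with speed $N$ and rate $|B_L|\Phi_L^*$. Hence
$$\Pr(\|\bar Y-P\|_1<\epsilon/2)\ge e^{-nE_\Lambda(P)-o(n)}.$$
By (6), this event implies joint typicality for large $n$. This proves (1).

*Variational form.* Let $\Lambda=\{0\}$. Then $\Phi(\lambda)$ is the pressure of the finite-range potential $\lambda(\mathbf Z_0)+\log P(\mathbf X_0)$ on $(\operatorname{supp}P)^{\mathbb Z^{k-1}}$. The variational principle [11] states that
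$$\Phi(\lambda)=\max_Q\{\mathbb E_Q\lambda(\mathbf Z_0)-c(Q)\},$$
where the maximum is over all stationary $Q$. These laws form a compact convex set, on which $c$ is affine and lower semicontinuous. Substituting in (1) and applying the minimax theorem gives (2). ∎

## Appendix B: Proof of Theorem 2

*Part i).* By relabeling, it suffices to treat $j=1$. Let $Q$ be feasible in (2). Reveal the sites of $B_L$ in decreasing order of coordinate sum. At each site $g$, reveal $X_{1,g}$ first and then the rest of $\mathbf X_g$. If $g\in B_L^\circ$, the other components of $\mathbf Z_g$ have been revealed before $X_{1,g}$. Since $\mathbf Z_g\sim P$, the chain rule gives
$$h(Q)\le H(X_1|X_2,\dots,X_k)+H_Q(\mathbf X_0)-H(X_1).$$
Also $H_Q(\mathbf X_0)\le-\mathbb E_Q\log P(\mathbf X_0)$, so $c(Q)\ge I(X_1;X_2,\dots,X_k)$.

The second inequality follows from $C(P)=\sum_{j=2}^kI(X_j;X_1,\dots,X_{j-1})$. If all the variables coincide, then $C(P)=(k-1)H(P)$, and the upper bound in (1) gives equality.

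*Part ii).* For $k=2$, let $\dots,X_{2,0},X_{1,0},X_{2,1},X_{1,1},\dots$ be the Markov chain in which every $\mathbf X_g$ and every $\mathbf Z_g$ has law $P$. Its cost is
$$c(Q)=H(P)-H(X_1|X_2)-H(X_2|X_1)=I(X_1;X_2),$$
which matches part i).

For $k=3$, assume that $P(x_1,x_2,x_3)=P(x_2,x_1,x_3)$. We glue Markov chains conditionally independently, as in the entropy approach to Sidorenko's inequality [13].

A *row* consists of variables $\xi_0,\dots,\xi_{2L}$ and $\zeta_0,\dots,\zeta_{2L-1}$. Draw $\xi_0\sim P_1$. Given the past, draw $(\xi_{m+1},\zeta_m)$ from the law of $(X_2,X_3)$ given $X_1=\xi_m$. Since $P_1=P_2$, the row is stationary. Thus every $(\xi_m,\xi_{m+1},\zeta_m)$ has law $P$, and the even-indexed and odd-indexed subsequences of $\zeta$ have the same law. The entropy of a row is at least $2L(H(P)-H(X_1))$.

Generate $L$ rows in turn. Draw each new row from the row law, conditioned on its even-indexed $\zeta$'s being the odd-indexed $\zeta$'s of the previous row. Every row then has the row law, and each conditioning removes at most $LH(X_3)$ of entropy. Using the variables of row $y$, set
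$$\mathbf X_{(x,y)}=(\xi_{2x+1},\xi_{2x},\zeta_{2x}).$$
On $B_L^\circ$ this gives $\mathbf Z_{(x,y)}=(\xi_{2x+1},\xi_{2x+2},\zeta_{2x+1})$. Both vectors have law $P$, the first by the assumed symmetry. The field on $B_L$ determines all but $O(L)$ of the variables, so its law $Q_L$ satisfies
$$D(Q_L\|P^{B_L})\le L^2\big[H(P)-2(H(P)-H(X_1))+H(X_3)\big]+O(L)=L^2C(P)+O(L).$$
The inequality $\log\mathbb Ee^{S}\ge\mathbb E_{Q_L}S-D(Q_L\|P^{B_L})$, with $S=\sum_{g\in B_L^\circ}\lambda(\mathbf Z_g)$, now gives $\Phi(\lambda)\ge\langle P,\lambda\rangle-C(P)$ for every $\lambda$. By (1), $E(P)\le C(P)$.

*Part iii).* Let $0<\theta\le1/8$, $f=4^3P$ and $\lambda=\log f$. The marginals of $P$ are uniform, so $\langle P,\lambda\rangle=C(P)$. It suffices to show that $\Phi(\lambda)=-2\theta^6+O(\theta^8)$.

The expectation in (7) equals the average, over independent uniform edge symbols, of the product of $f$ over all $2n$ vertices of $G_n$. Call it $W$, and expand the product. Each vertex selects either none or two of its edges. A uniform symbol has mean zero and identity covariance, so a term vanishes unless every selected edge is selected at both ends. Thus
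$$W=\sum_{\mathcal C}\prod_{\gamma\in\mathcal C}z(\gamma),$$
where $\mathcal C$ ranges over families of vertex-disjoint cycles. The weight $z(\gamma)$ is $\theta^{|\gamma|}$ times the trace of a product of the matrices $I$, $J$ and $J^{\mathsf T}$, so $|z(\gamma)|\le2|\theta|^{|\gamma|}$.

For large $n$, genericity implies that the only cycles of length at most six are the $n$ hexagons of Example 2. Each has weight $\theta^6\operatorname{tr}J^2=-2\theta^6$. So $W$ is an even polynomial in $\theta$ that begins $1-2n\theta^6$.

We control the remainder by Dobrushin's induction [14]. For a vertex set $S$, let $W(S)$ be the same sum restricted to cycles within $S$. We claim that for complex $|\theta|\le1/8$ these sums are nonzero and
$$|W(S)/W(S\setminus u)-1|\le\tfrac12\qquad(u\in S).$$
Indeed, $W(S)=W(S\setminus u)+\sum_{\gamma}z(\gamma)W(S\setminus\gamma)$, summed over cycles in $S$ through $u$. By induction on $|S|$, we have $|W(S\setminus\gamma)/W(S\setminus u)|\le2^{|\gamma|-1}$. At most $2^\ell$ cycles of length $\ell$ pass through $u$. The left side of the claim is therefore at most $\sum_{\ell\ge6}2^\ell\cdot2\cdot8^{-\ell}\cdot2^{\ell-1}=1/32$.

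It follows that $\frac1n\log W$ is analytic and bounded by $2\log2$ on this disc. Cauchy's estimates give $\frac1n\log W=-2\theta^6+O(\theta^8)$, uniformly in $n$. ∎

## Appendix C: Proof of Theorem 3

*Reduction to one parameter.* The function $\Phi$ is convex. By (7), it is invariant under permuting the three coordinates and under flipping all signs, since these operations preserve $P_\rho$ and genericity. Averaging $\lambda$ over these symmetries does not decrease the objective in (1), and adding a constant to $\lambda$ does not change it. So we may take $\lambda=Ks$, and the objective becomes $3\rho K-\Phi(Ks)$.

For distinct delays, $\mathbb Es(\mathbf Z_i)=0$. Jensen's inequality then gives $\Phi(Ks)\ge0$, so we may assume $K\ge0$. Up to an additive constant, $Ks=\log(1+\tau s)$, where $e^{4K}=(1+3\tau)/(1-\tau)$ and $0\le\tau<1$.

*Evaluation of the free energy.* Expand the product as in Appendix B, with a factor $1+\rho s$ at each source and $1+\tau s$ at each output. Every cycle has equally many vertices of the two kinds. With $t=\rho\tau$, this gives
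$$\mathbb E\prod_i\big(1+\tau s(\mathbf Z_i)\big)=\sum_{\mathcal E}t^{|\mathcal E|/2},$$
where $\mathcal E$ ranges over edge sets of $G_n$ in which all degrees are even. By the high-temperature expansion, this sum is the Ising partition function of $G_n$ at coupling $\nu=\operatorname{artanh}\sqrt t$, divided by $2^{2n}\cosh^{3n}\nu$.

By the tiling in Appendix A, deleting $3n(\eta_L+o(1))$ edges from $G_n$ leaves disjoint honeycomb patches of side $L$, together with isolated vertices. Each deletion changes the logarithm of the partition function by at most $\nu$. The limiting Ising free energy is therefore that of the honeycomb lattice. By [8], its value per pair of vertices is
$$2\log2+\frac1{8\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\log\frac{1+\cosh^32\nu-(3-w(a,b))\sinh^22\nu}2\,da\,db.$$
Substituting $\cosh2\nu=\frac{1+t}{1-t}$, $\sinh^22\nu=\frac{4t}{(1-t)^2}$ and $\cosh^2\nu=\frac1{1-t}$ gives $\Phi(\log(1+\tau s))=\phi(t)$. Under $P_\rho$, $s=3$ with probability $(1+3\rho)/4$, and otherwise $s=-1$. This proves (4) with a supremum, which we show below is attained.

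*Strict concavity.* The second derivative in $K$ of $\frac1n\log\mathbb E\exp(K\sum_is(\mathbf Z_i))$ is $\frac1n\operatorname{Var}\sum_is(\mathbf Z_i)$ under the exponentially tilted law. Choose greedily at least $n/7$ outputs, no two adjacent to the same source. Given the vectors at all other outputs, the chosen vectors are independent. Each takes each of its eight values with probability bounded below, uniformly in $n$ and locally uniformly in $K$. The variance is therefore at least a positive constant times $n$.

Hence $\Phi(Ks)$ is strongly convex on bounded intervals. The objective has at most one stationary point, and its second derivative there is negative whenever it exists. Both statements remain true with $t$ as the variable.

*The singularity of $\phi$.* By (3), $\phi$ is analytic on $[0,1)\setminus\{1/3\}$, and $\phi'(0)=0$. For $t>0$, write
$$\phi(t)=\tfrac12\log\big(2t(1-t)\big)+\tfrac12\Psi(y),\qquad y=\frac{(1-3t)^2}{2t(1-t)},\qquad \Psi(y)=\frac1{4\pi^2}\iint\log(y+w)\,da\,db.$$
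The function $w$ vanishes only at the origin, where it equals $a^2+ab+b^2$ up to fourth-order terms. So $\Psi$ is continuous at $0$, and as $y\to0$,
$$\Psi'(y)=A\log(1/y)+O(1),\qquad \Psi''(y)=O(1/y),$$
with $A>0$. Since $y$ has a double zero at $t=1/3$, the function $\phi$ is continuously differentiable there, and for some $A'>0$,
$$\phi'(1/3)=\tfrac34,\qquad\phi''(t)=A'\log\frac1{|t-1/3|}+O(1).\tag{8}$$

*The maximizer.* Write the objective in (4) as $g(\rho,t)-\phi(t)$, where $0\le t<\rho$. Differentiation gives
$$g_t=\frac{3(\rho^2-t)}{(\rho+3t)(\rho-t)},\qquad g_{t\rho}=\frac{6t(\rho^2+\rho+t-3\rho t)}{(\rho+3t)^2(\rho-t)^2}.$$
The second expression is positive for $0<t<\rho<1$. The objective has derivative $3$ at $t=0$ and tends to $-\infty$ as $t\to\rho$. So its maximum is attained at the unique solution $t(\rho)\in(0,\rho)$ of $g_t=\phi'$. This solution is continuous in $\rho$, since $g_t-\phi'$ is jointly continuous and changes sign there.

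By (8), $t(\rho)=1/3$ exactly when $\rho>1/3$ and $g_t(\rho,1/3)=3/4$. This equation reduces to $9\rho^2-2\rho-3=0$, so $\rho=\rho_c$. At every other $\rho$, the implicit function theorem shows that $t(\rho)$ and $E(\rho)$ are analytic, with
$$t'=\frac{g_{t\rho}}{\phi''-g_{tt}},\qquad E'=g_\rho,\qquad E''=g_{\rho\rho}+g_{t\rho}\,t'.$$

As $\rho\to\rho_c$, (8) gives $t'\sim c_1/\log(1/|t-1/3|)$ with $c_1>0$. Thus $t'\to0$, and $E$ is twice continuously differentiable with $E''(\rho_c)=g_{\rho\rho}(\rho_c,1/3)$. Integrating $d\rho/dt$ gives
$$c_1|\rho-\rho_c|\sim|t-1/3|\log(1/|t-1/3|),$$
so $\log|t-1/3|\sim\log|\rho-\rho_c|$. Finally, $g_{\rho\rho}(\rho,t(\rho))$ varies by only $O(|\rho-\rho_c|)$. This proves (5) with $\kappa=c_1g_{t\rho}(\rho_c,1/3)$. ∎

## Appendix D: Proof of Lemma 1

Let $c_0=\log(q/(1-\delta))$. Call a triple *flat* if it lies in the support of $U$, and *sloped* if it lies in the support of $V$. The two supports are disjoint. Under $P$, a flat triple has probability $e^{-c_0}$, and a sloped triple has probability at most $\delta$.

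*Upper bound.* Let $\mathbf X_g=(y_g,y_g,y_g)$. With probability $1-\delta$, take the field $y$ to be constant, with a uniform value. With probability $\delta$, take $y_g=(p+g,\omega_g)$, with $p$ uniform and $\omega\sim\mu$ independent. The resulting law is stationary, has $\mathbf Z_0\sim P$, and has entropy $\delta h(\Sigma)$. By (2), $E(P)\le c_0-\delta h(\Sigma)$.

*Rigidity.* Let $Q$ be feasible in (2). Almost surely, every source and output vertex of the honeycomb carries a flat or a sloped triple. Put $\chi=0$ at flat vertices and $\chi=1$ at sloped ones. On passing through a vertex from its edge of color $j$ to its edge of color $l$, the $\mathbb Z_3^2$-component of the symbol changes by $\chi\cdot(g_l-g_j)$. These changes sum to zero around each hexagon. If the vertices of the hexagon have values $\chi_1,\dots,\chi_6$ in cyclic order, it follows that
$$\chi_1+\chi_4=\chi_2+\chi_5=\chi_3+\chi_6.\tag{9}$$
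This holds modulo three, and hence in the integers, since each sum lies in $\{0,1,2\}$.

Call an edge *mixed* if $\chi$ differs at its two ends. Equation (9) has two consequences.

a) Opposite edges of a hexagon are both mixed or both unmixed.

b) If two adjacent edges of a hexagon are mixed, then all six are.

By b), if all three edges at a vertex are mixed, the same is true at each neighbor, and hence at every vertex.

*Lower bound.* Let $\mathcal H$ be the shift-invariant event that all sources are flat and all outputs are sloped. Conditioning on $\mathcal H$ and on its complement, write $Q=\gamma Q_1+(1-\gamma)Q_2$, omitting a term if its weight is zero. The output $\mathbf Z_0$ is sloped with probability $\delta$, so $\gamma\le\delta$. On $\mathcal H$, the field is determined by one element of $\mathbb Z_3^2$ and a point of $\Sigma$. Thus $c(Q_1)\ge c_0-h(\Sigma)$.

Under $Q_2$, let $u$ and $v$ be the probabilities that a given source and a given output, respectively, are sloped. Every sloped output has a sloped neighbor, since otherwise all edges would be mixed and $\mathcal H$ would occur. Hence $v\le3u$.

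Consider a box of side $L$. By a), whether an edge is mixed is decided by a parallel edge on the boundary. So $\chi$ takes only $e^{O(L)}$ values on the box. Symbols are unchanged on passing through flat vertices. Given $\chi$, they are therefore determined by the symbols on the $O(L)$ boundary edges and on the edges at sloped vertices. It follows that
$$h(Q_2)\le3(u+v)\log q\le12u\log q.$$
The choice of $\delta$ gives $\log(1/\delta)=c_0+12\log q$. Therefore
$$c(Q_2)\ge(1-u)c_0+u\log(1/\delta)-12u\log q=c_0.$$
Since $c$ is affine, $c(Q)\ge c_0-\gamma h(\Sigma)\ge c_0-\delta h(\Sigma)$. ∎

## Appendix E: Proof of Lemma 2

We split each symbol into two shares and check each constraint by a private simultaneous message protocol, in the sense of Feige, Kilian and Naor [10].

Identify $\mathcal A$ with $\mathbb Z_N$. For $\omega\in\Sigma$, choose any field $a\in\mathbb Z_N^{\mathbb Z^2}$ and put $b=\omega-a$. For each site $x$, also choose any permutation $\sigma_x$ of $\mathbb Z_N^3$. Write $\bar a_x=(a_x,a_{x+e_1},a_{x+e_2})$, and define $\bar b_x$ likewise. Let
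$$m_x=\sigma_x(\bar a_x),\qquad M_x=\sigma_x(\mathcal R-\bar b_x).$$
The constraint of $\Sigma$ at $x$ is equivalent to $m_x\in M_x$.

*The system $\Sigma'$.* Store $a_x$ at $x$ and $b_x$ at $x+3e_1$. In separate registers, store a copy of

- $\sigma_x$ at each lattice point of the segment from $x$ to $x+3e_1$;
- $m_x$ at each lattice point of the segment from $x$ to $x+3e_2$;
- $M_x$ at each lattice point of the segment from $x+3e_1$ to $x+3e_2$.

Let $\Sigma'$ be the set of resulting fields. It is characterized by the following conditions: consecutive copies agree, $m_x$ and $M_x$ are computed correctly, and $m_x\in M_x$. Each condition involves a single translate of $\Delta$, so $\Sigma'$ is an SFT as in Definition 6.

The map from $(\omega,a,\sigma)$ to the stored field is a shift-commuting homeomorphism from the product of $\Sigma$ with a full shift on $\beta=N\cdot(N^3)!$ symbols. Hence $h(\Sigma')=h(\Sigma)+\log\beta$. A measure of maximal entropy on $\Sigma'$ is obtained by drawing $\omega$ from one on $\Sigma$, and all $a_x$ and $\sigma_x$ independently and uniformly.

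*The marginal on $\Delta$.* Write $x=(x_1,x_2)$. The window $\Delta$ contains a copy of

- $\sigma_x$ only if $x_2\in\{0,1\}$;
- $m_x$ only if $x_1\in\{0,1\}$;
- $M_x$ only if $x_1+x_2\in\{-3,-2\}$.

It therefore never contains all three for the same $x$.

Condition on $(a,b)$. The triples $(\sigma_x,m_x,M_x)$ are then independent over $x$. Each $\sigma_x$ is uniform. Each $(m_x,M_x)$ is uniform over pairs consisting of a point and a set of size $|\mathcal R|$ containing it. Neither law depends on $(a,b)$.

If the window contains both $\sigma_x$ and $m_x$, their joint law depends only on $\bar a_x$, and $x_1\ge0$. If it contains both $\sigma_x$ and $M_x$, their joint law depends only on $\bar b_x$, and $x_1\le-2$. The shares stored in the window itself are values $a_x$ with $x_1\ge0$ and values $b_x$ with $x_1\le-2$.

Thus the conditional law of the window depends only on $(a_x)_{x_1\ge0}$ and $(b_x)_{x_1<0}$. Given any $\omega$, these variables are independent and uniform. So the law of the window given $\omega$ is the same for every $\omega\in\Sigma$. For a fixed $\omega$, the window is a function of finitely many independent uniform variables on finite sets, so this law is rational. ∎

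## References

[1] F. Shirani, S. Garg, and E. Erkip, "On the joint typicality of permutations of sequences of random variables," arXiv:2001.06962, 2020.

[2] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to correlated graph matching," arXiv:2009.00467, 2020.

[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[4] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[5] G. Carinci, J.-R. Chazottes, C. Giardinà, and F. Redig, "Nonconventional averages along arithmetic progressions and lattice spin systems," arXiv:1110.2354, 2011.

[6] Y. Kifer and S. R. S. Varadhan, "Nonconventional large deviations theorems," arXiv:1206.0156, 2012.

[7] H. A. Kramers and G. H. Wannier, "Statistics of the two-dimensional ferromagnet. Part I," *Phys. Rev.*, vol. 60, 1941.

[8] R. M. F. Houtappel, "Order-disorder in hexagonal lattices," *Physica*, vol. 16, 1950.

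[9] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[10] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. ACM STOC*, 1994.

[11] D. Ruelle, *Thermodynamic Formalism*, 2nd ed. Cambridge Univ. Press, 2004.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[13] B. Szegedy, "An information theoretic approach to Sidorenko's conjecture," arXiv:1406.6738, 2014.

[14] R. L. Dobrushin, "Estimates of semi-invariants for the Ising model at low temperatures," in *Topics in Statistical and Theoretical Physics*. Amer. Math. Soc., 1996.

[15] M. E. Fisher, "Renormalization of critical exponents by hidden variables," *Phys. Rev.*, vol. 176, 1968.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
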